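# Covering Numbers of Generalized Sensitivities of Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a KKT point satisfying the linear independence constraint qualification and strong second-order sufficiency, the solution of a parametric nonlinear program can have exponentially many lexicographic derivatives. This paper determines how many can be distinguished at relative accuracy $\varepsilon$, with distances measured in the suitably scaled slacks and multipliers of the weakly active constraints. For two parameters and $\varepsilon\le 1/400$, the worst case over all problem sizes is $\varepsilon^{-\Theta(\kappa^{3/2})}$, where $\kappa$ is the condition number of a Schur complement in the sensitivity system. The upper bound is independent of the numbers of variables and constraints, and it yields a bisection method that approximates the entire lexicographic subdifferential. The matching examples are strongly convex quadratic programs. For three parameters, no size-independent bound exists for any $\kappa>1$.

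**Key words.** parametric optimization, lexicographic differentiation, linear complementarity, covering numbers, lower bounds

**AMS subject classifications.** 49J52, 90C31, 90C33

## 1. Introduction.

Under the hypotheses of Fiacco and McCormick [3], one Jacobian describes the first-order response of a parametric nonlinear program (NLP). Without strict complementarity, a set of matrices takes its place. Stechlinski, Khan, and Barton [14] showed how to compute one member of this set, a lexicographic (L-) derivative, under the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). With $q$ weakly active constraints there are $2^q$ candidate active sets, and a worst-case sensitivity estimate must account for every one that occurs. This article asks how far the results of [14] extend from one L-derivative to all of them, once a small error is allowed.

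The answer depends on the number of parameters and on the condition number $\kappa$ of a Schur complement defined in section 2. Divide the L-derivatives of the scaled weakly active slacks and multipliers into as few groups as possible, each with diameter at most $\varepsilon\le1/400$ times that of the whole set. With one parameter, two groups suffice. With two parameters, Theorem 5.2 shows that the worst case over all problem sizes is
$$\varepsilon^{-\Theta(\kappa^{3/2})},$$
with absolute constants in the exponent. With three parameters and any $\kappa>1$, exponentially many groups in $q$ can be necessary.

Individual directional derivatives and L-derivatives can be obtained from quadratic programs (QPs) [12, 13]. Bounds on the size of sensitivities appear in [15], and computing Lipschitz constants of multiparametric QPs is APX-hard in general [8]. The closest earlier work concerns solution paths, since a two-parameter sensitivity system restricts to a one-parameter QP on each line. Gärtner, Jaggi, and Maria [4] and Mairal and Yu [9] constructed paths with exponentially many pieces. Approximate paths with few pieces are also given in [9], with accuracy measured by the duality gap. Such approximations may ignore a short piece, whereas every piece contributes an L-derivative, however short it is. To the author's knowledge, neither a size-independent bound on these derivatives nor the exponent $\kappa^{3/2}$ has appeared before.

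Several proof ideas are adapted from quantum query complexity. The use of Hilbert's inequality in Lemma 3.3 is modeled on the ordered search bound of Høyer, Neerbek, and Shi [6]. The construction in section 4 specifies a solution first and then recovers its equation from a Gram matrix inequality, in the spirit of the transducers of [2]. Its unequal weights resemble those used for decision trees in [1]. No result from those papers is needed.

Section 2 reduces the sensitivity system to a complementarity problem. Section 3 proves an upper bound for complementary paths, and section 4 constructs the matching example. Section 5 transfers both to NLPs and gives the bisection method. Section 6 concludes.

## 2. Background material.

Vectors carry the Euclidean norm. Distances between Jacobians use the Frobenius norm, and other matrix norms are induced norms. The operations $|z|$ and $z^\pm=\max(\pm z,0)$ act componentwise. In sections 3 and 5, $v_Z$ is the vector obtained from $v$ by setting the entries outside $Z$ to zero. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

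### 2.1. Lexicographic derivatives and covering numbers.

If $F$ is piecewise differentiable ($PC^1$) at $p^0$, then $F'(p^0;\cdot)$ is piecewise linear. The L-subdifferential $\partial^{\mathrm L}F(p^0)$ of Nesterov [11] is the set of Jacobians of its full-dimensional pieces. Indeed, an L-derivative of $F$ is an L-derivative of $F'(p^0;\cdot)$ at zero, and hence a B-subdifferential element of that map [7]. Conversely, each piece is selected by a first direction in its interior.

For a finite set $\mathcal A$, let $\operatorname{cov}(\mathcal A,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon\operatorname{diam}\mathcal A$ that cover $\mathcal A$.

### 2.2. The sensitivity system.

Consider
$$\min_x f(p,x)\quad\text{s.t.}\quad g(p,x)\le0,$$
where $f$ and $g$ are $C^2$. Let $(p^0,x^0,\mu^0)$ be a KKT point, with strongly active set $A^+$ and weakly active set $A^0$, and let $q=|A^0|\ge1$. Let $G_+$ and $G_0$ be the corresponding constraint Jacobians with respect to $x$, and let $H$ be the Hessian of the Lagrangian in $x$. Let the columns of $Y$ form a basis of $\ker G_+$. LICQ says that the rows of $G_+$ and $G_0$ together are independent. SSOSC says that $Y^{\mathrm T}HY$ is positive definite.

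Under these conditions, [14, Theorems 5.1 and 5.5] provide a local $PC^1$ primal–dual solution $(\tilde x,\tilde\mu)$, whose directional derivatives uniquely solve the linearized KKT system [14, (17)]. Put
$$\tilde u(p)=\big(-g_{A^0}(p,\tilde x(p)),\ \tilde\mu_{A^0}(p)\big)\in\mathbb R^{2q}.$$
Eliminating the linear equations of that system shows that $(y,\nu)=\tilde u'(p^0;d)$ solves
$$0\le\nu\ \perp\ y=M\nu+Qd\ge0,\qquad M=G_0Y(Y^{\mathrm T}HY)^{-1}Y^{\mathrm T}G_0^{\mathrm T},\tag{1}$$
for a fixed matrix $Q$. The matrix $M$ is symmetric positive definite. The same elimination gives fixed matrices $E_0,E_1$ with
$$\partial^{\mathrm L}(\tilde x,\tilde\mu)(p^0)=E_0+E_1\,\partial^{\mathrm L}\tilde u(p^0).\tag{2}$$

**Definition 2.1.** The KKT point is *$\kappa$-conditioned* if LICQ and SSOSC hold and the spectrum of $M$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

If $M$ has condition number at most $\kappa$, this normalization is obtained by multiplying the weakly active constraints by one positive constant.

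## 3. Complementary paths: A size-independent bound.

For $v\in\mathbb R^{2q}$, let $v^*$ be obtained by exchanging the two halves of $v$, and let $i^*$ be the index paired with $i$.

**Definition 3.1.** Let $0<\gamma\le1$ and let $I$ be a compact interval. A *$\gamma$-path* is a continuous map $u:I\to\mathbb R^{2q}_+$ with finitely many affine pieces such that $\langle u,u^*\rangle=0$ on $I$ and
$$\langle v,v^*\rangle\ge\gamma\|v\|^2\tag{3}$$
for every $v$ in the span of the differences of its slopes.

A time $t$ is *regular* if it is interior to a piece. On each piece, one of $u_i,u_{i^*}$ vanishes identically. Choosing one such index from each pair gives a set $N(t)$ for each regular $t$. Any set $N$ containing exactly one index from each pair satisfies $\langle v,v^*\rangle=2\langle v_N,(v^*)_N\rangle$.

Let $\operatorname{osc}(J)$ be the diameter of the set of slopes on an interval $J$. A *mean slope* is a convex combination of slopes; an example is the secant $u[a,t]=(u(t)-u(a))/(t-a)$. The difference of two mean slopes satisfies (3) and has norm at most $\operatorname{osc}(I)$. For $t\ne a$ with $a,2t-a\in I$, put
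$$D(a,t)=u[a,2t-a]-u[a,t]=\frac{u(a)-2u(t)+u(2t-a)}{2(t-a)}.$$

**Lemma 3.2.** *If $v$ is a mean slope and $t$ is regular, then*
$$\|v-u'(t)\|\le\frac2\gamma\|v_{N(t)}\|.\tag{4}$$
*Whenever $D(a,t)$ is defined, each index $i$ satisfies*
$$|u_i[a,t]|\le2|D_i(a,t)|+\frac{2u_i(t)}{|t-a|}.\tag{5}$$

*Proof.* Since $u'(t)$ vanishes on $N(t)$, (3) gives $\gamma\|v-u'(t)\|^2\le2\|v_{N(t)}\|\,\|v-u'(t)\|$. This is (4). Since $u_i(2t-a)\ge0$, one has $u_i(a)\le2|t-a|\,|D_i(a,t)|+2u_i(t)$. Now (5) follows from $|u_i(t)-u_i(a)|\le\max(u_i(t),u_i(a))$. ∎

The next lemma controls secants with a common endpoint.

**Lemma 3.3.** *Suppose that $\operatorname{osc}(I)\le1$ and $a\in I$. Among any $k\ge2$ disjoint compact subintervals of $I\setminus\{a\}$ on one side of $a$, there is an interval $J$ with*
$$\operatorname{diam}\{u[a,t]:t\in J\}\le\frac{10}{\sqrt{\gamma\log k}}.$$

*Proof.* Translate and reflect so that $a=0$ and the intervals lie to its right. Let $\theta$ be the smallest of the $k$ diameters, and assume $\theta>0$. Choose $t_1<\dots<t_{2k}$, two in each interval, so that $v_l=u[0,t_l]$ satisfies $\|v_{2j}-v_{2j-1}\|\ge\theta$.

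Let $v_0$ be the slope immediately to the right of zero, and let $N$ be the index set of that piece. Put
$$y_l=(v_l)_N=u(t_l)_N/t_l\ge0,\qquad r_l=((v_l-v_0)^*)_N.$$
Both vectors have norm at most one. If $y_{l,i}>0$, then $u_{i^*}(t_l)=0$, so for $m>l$,
$$v_{l,i^*}=-u_{i^*}(0)/t_l\le-u_{i^*}(0)/t_m\le v_{m,i^*}.$$
Thus $\langle y_l,r_l-r_m\rangle\le0$ for $l<m$. With indices running over $1,\dots,2k$, (3) gives
$$\gamma\sum_{l<m}\frac{\|v_l-v_m\|^2}{m-l}\le2\sum_{l\ne m}\frac{\langle y_l,r_l-r_m\rangle}{|l-m|}\le2\sum_{l\ne m}\frac{\langle y_l,r_l-r_m\rangle}{l-m}.\tag{6}$$

Hilbert's inequality [5] states that the matrix with off-diagonal entries $1/(l-m)$ and zero diagonal has norm at most $\pi$. The terms containing $r_m$ in the last sum therefore contribute at most $2k\pi$. With $H_j$ denoting the harmonic numbers, the terms containing $r_l$ contribute at most
$$\sum_l|H_{l-1}-H_{2k-l}|\le2\sum_l(H_{2k}-H_{l-1})=4k.$$
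So the right side of (6) is at most $(8+4\pi)k$.

For all $j$ and $m$, one has $\|v_m-v_{2j-1}\|^2+\|v_m-v_{2j}\|^2\ge\theta^2/2$. For fixed $j$, the quantity $\max(|m-2j+1|,|m-2j|)$ takes each of the values $1,\dots,k$. The left side of (6) is consequently at least $\gamma k\theta^2(\log k)/4$. Hence $\theta^2\le100/(\gamma\log k)$. ∎

For the next two lemmas, assume $\operatorname{osc}(I)\le1$ and fix a *turning sequence*: an increasing sequence $\mathcal T$ of regular times whose consecutive slopes differ by more than $1/4$. Given $a$ and $r_0>0$, the *shells* on one side of $a$ are the intervals on that side defined by $2^jr_0\le|t-a|<2^{j+1}r_0$, $j\in\mathbb Z$.

**Lemma 3.4.** *There is a number $R\le\exp(C\gamma^{-3})$ such that, for every $a\in I$ and $r_0>0$, the points $t\in\mathcal T$ with $2t-a\in I$ meet at most $R$ shells on each side of $a$.*

*Proof.* Take $a=0$ and consider the right side. If $R'\ge5$ shells are met, then $R'-1$ consecutive pairs $t<t'$ lie in different shells. Taking every third pair gives $k=\lceil(R'-1)/3\rceil$ disjoint intervals $[t,2t']\subset I$.

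On one of them, the secants from zero have diameter at most $\theta=10/\sqrt{\gamma\log k}$. By (4) and (5), $\|u[0,t]-u'(t)\|\le4\theta/\gamma$, and likewise at $t'$. Thus $1/4<9\theta/\gamma$, which gives $\log k<360^2\gamma^{-3}$. ∎

A *cluster* is a nonempty set of consecutive points of $\mathcal T$. Every large cluster contains two well-separated subclusters, and if the second has few points, then a second difference is small.

**Lemma 3.5.** *Let $A\ge3$ be an integer. Let $P$ be a cluster with $|P|>8A$ and $2b-a\in I$ for all $a,b\in P$. There are clusters $P',P''\subset P$, distinct points $a\in P'$ and $b\in P''$, and an integer $1\le k\le R$ such that*
$$\operatorname{diam}P',\ \operatorname{diam}P''\le\frac{|a-b|}A,\qquad|P'|\ge\frac{|P|}{8A},\qquad|P''|\ge\frac{|P|}{16Ak^2},$$
*and $\|D(a,b)\|^2\le100/\omega$, where $\omega=\max(1,\gamma\log k)$.*

*Proof.* Let $P'$ have the least diameter $\ell>0$ among subclusters with $\lceil|P|/(8A)\rceil$ points, and fix $a\in P'$. A half-open interval of length $\ell$ contains fewer than $|P|/(8A)$ points of $P$. So at most $|P|/4$ points satisfy $|t-a|<A\ell$.

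Sort the other points into shells with $r_0=A\ell$. For one side of $a$ and one parity of $j$, these shells contain at least $|P|/8$ points. Cut each occupied shell of this class into $A$ equal parts, and retain the cluster in a most populated part. Choose a point $b$ in each retained cluster. The diameter bounds hold for all these choices, and the retained clusters contain at least $|P|/(8A)$ points in total.

Rank the retained clusters in decreasing order of $\|D(a,b)\|$. There are at most $R$ of them. Since $\sum k^{-2}<2$, the cluster of some rank $k$ has at least $|P|/(16Ak^2)$ points; call it $P''$. By the parity restriction, the intervals joining $b$ to $2b-a$ are disjoint. If $\omega>1$, apply Lemma 3.3 to the first $k$ of them. If $\omega=1$, use $\|D(a,b)\|\le1$. ∎

**Theorem 3.6.** *Let $u$ be a $\gamma$-path on $I$ and let $0<\varepsilon\le1/2$. Then $I$ can be cut into at most $\varepsilon^{-C\gamma^{-3}}$ intervals $J$ with $\operatorname{osc}(J)\le\varepsilon\operatorname{osc}(I)$.*

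*Proof.* Normalize so that $\operatorname{osc}(I)=1$. Group the pieces from left to right, starting a new group when a slope differs by more than $1/4$ from the first slope of the current group. Each group has oscillation at most $1/2$, and the first pieces of the groups supply a turning sequence. It suffices to prove
$$\log|\mathcal T|\le C\gamma^{-3}\tag{7}$$
for every turning sequence, since this halving can then be repeated $\lceil\log_2(1/\varepsilon)\rceil$ times.

*Step 1: Moving away from the endpoints.* Write $I=[0,T]$. After a reflection, at least half of $\mathcal T$ lies in $(0,T/2]$. Lemma 3.4, with $a=0$ and $r_0=T/3$, gives an interval $J_0=[r,2r]$ with $3r\le T$ containing a cluster $P_0$ of at least $|\mathcal T|/(2R)$ points.

For a set $P$, let $Z(P)$ consist of the indices $i$ such that $u_i$ vanishes somewhere in the convex hull of $P$. Put $Z_0=Z(J_0)$. If $u_i(t)=0$ with $t\in J_0$, then $\int_{t-r}^tu_i'\le0\le\int_t^{t+r}u_i'$. Hence any mean slope $v$ satisfies $r|v_i|\le\int_0^{3r}|u_i'-v_i|$. Minkowski's inequality gives
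$$\|v_{Z_0}\|\le3.\tag{8}$$

*Step 2: A random descent.* Put $A=\lceil400/\gamma\rceil$ and $\Omega=(3200/\gamma)^2$. Start at $P_0$ with budget $\Omega$. At step $j$, apply Lemma 3.5 to the current cluster to obtain $P_j',P_j'',a_j,b_j,\omega_j$. Let $w_j'$ and $w_j''$ be $1$ and $\omega_j$, respectively, each truncated at the remaining budget. Toss a fair coin, and either move to $P_j'$ and spend $w_j=w_j'$, or move to $P_j''$ and spend $w_j=w_j''$. Stop when the budget is exhausted.

There are at most $\Omega+1$ steps, and only the last payment can be truncated. The logarithm of the cluster size therefore decreases in total by at most
$$(\Omega+1)\log(16A)+2\Omega/\gamma+2\log R\le C\gamma^{-3}.$$
Suppose that (7) fails for a sufficiently large constant. Then every cluster reached has more than $8A$ points, so the descent is well defined.

Let $Z$ be the set $Z(P)$ of the final cluster, and define the mean slope
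$$v=\frac1\Omega\sum_jw_j\,u[a_j,b_j].$$
Two consecutive points $t,t'$ of the final cluster satisfy $N(t),N(t')\subset Z$. By (4), every outcome has
$$\|v_Z\|>\gamma/16.\tag{9}$$

*Step 3: Estimating the mean slope.* Define the nonnegative vectors
$$e_j=\frac{u(a_j)_{Z(P_j')}+u(b_j)_{Z(P_j'')}}{|a_j-b_j|},\qquad g_j=w_j'\,|u[a_j,b_j]|_{Z_0}+2w_j''\,|D(a_j,b_j)|.$$
Both are determined before the $j$th toss. Each entry of $u(a_j)_{Z(P_j')}$ is at most the integral of $|u_i'|$ over the hull of $P_j'$, and similarly for $P_j''$. Thus (8) and Lemma 3.5 give
$$\|e_j\|\le6/A,\qquad\|g_j\|^2\le800(w_j'+w_j'').$$

Fix $i$, and call step $j$ *critical* if $i$ belongs to exactly one of $Z(P_j')$ and $Z(P_j'')$. Suppose that $i\in Z$, so that $u_i$ has a zero in the hull of every chosen cluster. At a noncritical step, $|u_i[a_j,b_j]|\le e_{j,i}$. At a critical step, $w_j|u_i[a_j,b_j]|\le g_{j,i}+2w_je_{j,i}$; this is immediate if $P_j'$ is chosen and follows from (5) otherwise. Hence
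$$\Omega|v_i|\le\sum_{j\text{ critical}}g_{j,i}+2\sum_jw_je_{j,i}\qquad(i\in Z).\tag{10}$$

Whether or not $i\in Z$, let $X_l$ be the value of $g_{j,i}$ at the $l$th critical step, or zero if there is none. At each critical step, with probability $1/2$ the descent enters a cluster whose hull contains no zero of $u_i$, and then no later step is critical. Given the history before the toss at the $l$th critical step, the probability of $d$ further critical steps is therefore at most $2^{-d}$. The Cauchy–Schwarz inequality gives
$$\mathbb E[X_lX_{l+d}]\le2^{-d/2}(\mathbb EX_l^2)^{1/2}(\mathbb EX_{l+d}^2)^{1/2},$$
and so $\mathbb E(\sum_lX_l)^2\le6\,\mathbb E\sum_jg_{j,i}^2$.

Sum over $i$ and use $\mathbb E\sum_j(w_j'+w_j'')=2\Omega$. Then (10) yields
$$\mathbb E\|v_Z\|\le\frac{100}{\sqrt\Omega}+\frac{12}A<\frac\gamma{16},$$
contradicting (9). ∎

## 4. Absolute value equations with many separated Jacobians.

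The examples are first constructed as absolute value equations [10],
$$z=S|z|+Bp,\qquad\|S\|<1.\tag{11}$$
By contraction, (11) has a unique solution $z(p)$, which is continuous and piecewise linear. Let $\mathcal J(S,B)$ be the set of Jacobians of the full-dimensional pieces of $p\mapsto(z(p),|z(p)|)$.

Fix integers $h\ge2$ and $n\ge1$, and put $K=2^h$ and $\lambda=1-2/h^2$. An interval is divided into *cells* recursively. An $(n+1)$-block is a single cell, called a *leaf*. For $j\le n$, a $j$-block has the form
$$\text{child }1,\ \text{gap }1,\ \text{child }2,\ \text{gap }2,\ \dots,\ \text{child }K,\ \text{gap }K,$$
where each child is a $(j+1)$-block and each gap is one cell. The whole interval is a $1$-block, and its set $\mathcal L$ of leaves has $2^{hn}$ elements.

For small $\tau>0$, give gap $k$ of a $j$-block the length $\tau^{jK+k}$, and give each leaf the length $\tau^{(n+1)K+1}$. In this section, constants in $O(\cdot)$ may depend on $h$ and $n$. For $R\subset\{1,\dots,K\}$, let $\Gamma_j(R)$ be the set of gaps with index in $R$, taken over all $j$-blocks. Let $\Lambda_j(R)$ be the set of cells in the children with index in $R$.

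Call a pair $(E^-,E^+)$ of disjoint sets of cells *admissible* if there is a continuous function $\zeta$, affine on each cell, such that

- $\zeta\le0$ on $E^-$ and $\zeta\ge0$ on $E^+$;
- $\zeta$ has slope one on $E^-\cup E^+$ and slope $O(\tau)$ elsewhere.

The following table lists pairs together with weights $(\omega^-,\omega^+)$. Rows (a)–(d) are used for each $1\le j\le n$, and rows (e)–(f) have $j=n+1$.

| | $(E^-,E^+)$ | One pair for each | $(\omega^-,\omega^+)/\lambda^{j-1}$ |
|---|---|---|---|
| (a) | $(\Gamma_j(R),\Lambda_j(R^c))$ | $R\subset\{1,\dots,K\}$ | $2^{2-K}(h,1/h)$ |
| (b) | $(\Lambda_j(\{k\}),\Gamma_j(\{k\}))$ | $1\le k\le K$ | $(1/h,h)$ |
| (c) | $(\Lambda_j(R),\Lambda_j(R^c))$ | $R\subset\{1,\dots,K\}$ | $2^{1-K}h^{-2}(1,1)$ |
| (d) | $(\Gamma_j(R_0),\Gamma_j(R_1))$ | dyadic interval with left and right halves $R_0,R_1$ of size $2^{h-d}$, $1\le d\le h$ | $\frac14(2-d/h)(1,1)$ |
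| (e) | $(E,\mathcal L\setminus E)$ | $E\subset\mathcal L$ | $2^{-K^n}(1,1)$ |
| (f) | $(\emptyset,\{\ell\})$ | $\ell\in\mathcal L$ | $(h,h)$ |

**Lemma 4.1.** *Every listed pair is admissible.*

*Proof.* The length of a $j$-block is $O(\tau)$ times the distance to the next $j$-block. So functions defined on the individual $j$-blocks, with values of the order of the block length, can be joined affinely with slopes $O(\tau)$. After the last block, extend by a constant.

In (b) and (d), $E^-$ precedes $E^+$ within each $j$-block. Take the antiderivative of the indicator of $E^-\cup E^+$ that vanishes between the two sets. In (c), use slope one on each child, vanishing at its right or left end according to the required sign. Do the same on the leaves for (e) and (f), with value zero on unused leaves.

For (a), work from right to left in each $j$-block, starting from value zero. If $k\in R$, use slope one on gap $k$ and slope zero on child $k$. If $k\notin R$, use slope one on child $k$, vanishing at its left end, and interpolate affinely on gap $k$. The value at the right end of each gap is nonpositive, with magnitude at most the total length of the later gaps in the block. The required signs follow. The later gaps and child $k$ have total length $O(\tau)$ times that of gap $k$, so the interpolating slopes are $O(\tau)$. ∎

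Associate with each listed pair the coordinate $\sqrt{\omega^+}\,\zeta^+-\sqrt{\omega^-}\,\zeta^-$, and collect these coordinates in a path $z^1(t)$. On a cell $e$, the slopes of $z^1$ and $|z^1|$ are $\hat z_e+O(\tau)$ and $\hat w_e+O(\tau)$, where the entries of $\hat z_e$ and $\hat w_e$ are, respectively,
$$\sqrt{\omega^+}\,1_{E^+}(e)+\sqrt{\omega^-}\,1_{E^-}(e),\qquad\sqrt{\omega^+}\,1_{E^+}(e)-\sqrt{\omega^-}\,1_{E^-}(e).$$

**Lemma 4.2.** *Put $\eta=1/(16h)$. Every real function $\phi$ on the cells satisfies*
$$\Big\|\sum_e\phi_e\hat z_e\Big\|^2\le(1-\eta)\Big\|\sum_e\phi_e\hat w_e\Big\|^2+2\Big(\sum_e\phi_e\Big)^2.\tag{12}$$

*Proof.* Write $\phi(E)=\sum_{e\in E}\phi_e$. Summing over the listed pairs, define
$$\mathcal G=-2\sum\sqrt{\omega^-\omega^+}\,\phi(E^-)\phi(E^+),\qquad\mathcal S=\sum\big(\omega^-\phi(E^-)^2+\omega^+\phi(E^+)^2\big).$$
The two squared norms in (12) are $\mathcal S-\mathcal G$ and $\mathcal S+\mathcal G$. Let $T_j$ be the sum of $\phi$ over all $(j+1)$-blocks, so that $T_0=\sum_e\phi_e$. It suffices to show that $\mathcal G-\eta\mathcal S\ge-T_0^2$.

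Fix $j\le n$, and put
$$F=T_{j-1}-T_j,\qquad U=\sum_k\phi(\Lambda_j(\{k\}))^2,\qquad P_d=\sum_R\phi(\Gamma_j(R))^2,$$
where the last sum runs over dyadic intervals of size $2^{h-d}$. In particular, $P_0=F^2$. For a uniformly random subset $R$ and $k\ne l$, the event $k\in R$, $l\notin R$ has probability $1/4$. Expanding the products gives the following contributions, after division by $\lambda^{j-1}$.

| Rows | Contribution to $\mathcal G$ | Contribution to $\mathcal S$ |
|---|---|---|
| (a), (b) | $-2FT_j$ | $h(F^2+2P_h)+(T_j^2+2U)/h$ |
| (c) | $(U-T_j^2)/h^2$ | $(U+T_j^2)/h^2$ |
| (d) | $\frac14\sum_{d=1}^h(2-\frac dh)(P_d-P_{d-1})$ | $\frac14\sum_{d=1}^h(2-\frac dh)P_d$ |

Summation by parts bounds the contribution of (d) to $\mathcal G$ below by
$$\frac14\Big(P_h+\frac1h\sum_{d=1}^{h-1}P_d-2F^2\Big).$$
In the resulting lower bound for $\mathcal G-\eta\mathcal S$, the coefficients of $U,P_1,\dots,P_h$ are nonnegative. The coefficient of $F^2$ is at least $-1$, and that of $T_j^2$ is at least $-2/h^2$. Level $j$ therefore contributes at least
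$$\lambda^{j-1}\big(-2FT_j-F^2-2T_j^2/h^2\big)=\lambda^jT_j^2-\lambda^{j-1}T_{j-1}^2.$$
These terms sum to $\lambda^nT_n^2-T_0^2$.

Finally, put $U=\sum_{\ell\in\mathcal L}\phi_\ell^2$. Rows (e) and (f) contribute
$$\lambda^n\Big(\frac{U-T_n^2}2-\eta\,\frac{U+T_n^2}2-\eta hU\Big)\ge-\lambda^nT_n^2.$$
Adding the two estimates completes the proof. ∎

**Theorem 4.3.** *For integers $h\ge2$ and $n\ge1$, there is an equation (11) with two parameters and $\|S\|^2\le1-1/(32h)$ such that $\mathcal J(S,B)$ contains $2^{hn}$ elements whose mutual distances exceed*
$$\tfrac1{20}(1-2/h^2)^{n/2}\operatorname{diam}\mathcal J(S,B).$$

*Proof.* Equip pairs $(w,T)$ with the squared norm $(1-\eta)\|w\|^2+2T^2$. By (12), the assignment $(\hat w_e,1)\mapsto\hat z_e$ defines a linear map of norm at most one on the span of these pairs. Extend it by zero on the orthogonal complement. This gives $S_0$ and $b_0$, independent of $\tau$, with
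$$\hat z_e=S_0\hat w_e+b_0,\qquad\|S_0w+b_0T\|^2\le(1-\eta)\|w\|^2+2T^2\quad\text{for all }w,T.$$

The residual $z^1-S_0|z^1|-b_0t$ has slopes $O(\tau)$ and $O(1)$ breakpoints $t_l$. It can thus be written as $r_0+r_1t+\sum_ls_l|t-t_l|$, with $r_1,s_l=O(\tau)$. Adjoin the coordinates $z_l^2=\sqrt\tau\,(t-t_l)$. On the whole interval, $z=(z^1,z^2)$ then solves an exact equation
$$z=S|z|+a+bt,$$
where $S$ and $b$ differ by $O(\sqrt\tau)$ from $S_0$ and $b_0$ padded with zeros. For small $\tau$,
$$\|Sw+bT\|^2\le(1-\eta/2)\|w\|^2+3T^2\quad\text{for all }w,T.\tag{13}$$
In particular, $\|S\|^2\le1-1/(32h)$.

Take $B=[\delta a\ \ b]$ with $\delta>0$. The constructed path is the solution along $p=(1/\delta,t)$. On every piece, corresponding columns of the Jacobians of $z$ and $|z|$ have equal norms. By (13), the second columns have squared norm at most $6/\eta=96h$. The first columns have norm at most $\delta\|a\|/(1-\|S\|)$, which is at most $2\sqrt h$ for small $\delta$. Hence $\operatorname{diam}\mathcal J(S,B)\le20\sqrt{2h}$.

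Choose one Jacobian along each leaf. The coordinates from row (f) separate any two of them by more than $\sqrt{2h\lambda^n}$. ∎

## 5. Lexicographic subdifferentials of solutions of nonlinear programs.

Although $S$ need not be symmetric, (11) can be realized by a QP with controlled conditioning.

**Lemma 5.1.** *Let $\|S\|\le\rho<1$ and $\sqrt\kappa=(1+\rho)/(1-\rho)$. The QP*
$$\min_{x^1,x^2\ge0}\ \frac{\|x^1-x^2-S(x^1+x^2)-Bp\|^2}{2(1-\rho^2)}+\langle x^1,x^2\rangle\tag{14}$$
*is strongly convex. Its KKT point at $p^0=0$ is $\kappa$-conditioned, with all constraints weakly active. Moreover, $\tilde u=(\tilde x,\tilde\mu)$, and $\partial^{\mathrm L}\tilde u(0)$ is isometric to $\mathcal J(S,B)$.*

*Proof.* Use the orthogonal coordinates $(x^1\mp x^2)/\sqrt2$ and a singular value decomposition of $S$. The Hessian splits into blocks $H_s/(1-\rho^2)$, where $0\le s\le\rho$ and
$$H_s=\begin{bmatrix}1+\rho^2&-2s\\-2s&1-\rho^2+2s^2\end{bmatrix}.$$
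The matrices $H_s-(1-\rho)^2I$ and $(1+\rho)^2I-H_s$ have nonnegative diagonals and determinants $4(1\mp\rho)(\rho^2-s^2)\ge0$. So the Hessian and its inverse have spectra in $[\kappa^{-1/2},\kappa^{1/2}]$.

The objective is nonnegative on the feasible set and vanishes at $\tilde x=(z^+,z^-)$, where $z=z(p)$. Its gradient there is $\tilde\mu=(z^-,z^+)$. Both vanish at $p=0$, so every constraint is weakly active and $M$ is the inverse Hessian. Finally, $(z,|z|)\mapsto(z^+,z^-,z^-,z^+)$ is the restriction of a linear isometry. ∎

**Theorem 5.2.** *There are absolute constants $c,C>0$ for which the following statements hold.*

(i) *At every $\kappa$-conditioned KKT point of a two-parameter NLP with $C^2$ data,*
$$\operatorname{cov}(\partial^{\mathrm L}\tilde u(p^0),\varepsilon)\le\varepsilon^{-C\kappa^{3/2}}\qquad(0<\varepsilon\le1/2).$$

(ii) *For every $\kappa\ge1$ and $0<\varepsilon\le1/400$, some two-parameter QP (14) is $\kappa$-conditioned at zero and satisfies*
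$$\operatorname{cov}(\partial^{\mathrm L}\tilde u(0),\varepsilon)\ge\varepsilon^{-c\kappa^{3/2}}.$$

(iii) *For every $\kappa>1$ and every positive multiple $q$ of four, some three-parameter QP (14) with $q$ constraints is $\kappa$-conditioned at zero and satisfies*
$$\operatorname{cov}(\partial^{\mathrm L}\tilde u(0),1/3)\ge e^{q/32}.$$

*Proof.* (i) Restrict $\tilde u'(p^0;\cdot)$ to one side of the square $\|d\|_\infty=1$, say $u(t)=\tilde u'(p^0;(1,t))$ for $|t|\le1$. By (1), differences of slopes lie in the subspace $\{(M\nu,\nu)\}$. Diagonalizing $M$ shows that $u$ is a $\gamma$-path with
$$\gamma=\frac{2\sqrt\kappa}{1+\kappa}\ge\kappa^{-1/2}.\tag{15}$$
The L-derivatives met along this side are $[\,u(t)-tu'(t)\ \ \ u'(t)\,]$ for regular $t$. Thus $\operatorname{osc}([-1,1])\le\operatorname{diam}\partial^{\mathrm L}\tilde u(p^0)$.

At times $s,t$ in an interval $J$, the first columns differ by
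$$(t-s)(u[s,t]-u'(t))-s(u'(t)-u'(s)).$$
Hence the L-derivatives on $J$ have diameter at most $4\operatorname{osc}(J)$. Apply Theorem 3.6 with accuracy $\varepsilon/4$ to each of the four sides.

(ii) First let $\kappa\ge256^2$. Apply Theorem 4.3 with
$$h=\lfloor\sqrt\kappa/128\rfloor,\qquad n=\Big\lfloor\frac{h^2}2\log\frac1{20\varepsilon}\Big\rfloor\ge\frac{h^2}8\log\frac1\varepsilon.$$
For $\rho^2=1-1/(32h)$, one has $(1+\rho)/(1-\rho)\le128h\le\sqrt\kappa$. Lemma 5.1 therefore gives a $\kappa$-conditioned QP. Since $(1-2/h^2)^{n/2}\ge e^{-2n/h^2}\ge20\varepsilon$, its covering number is at least $2^{hn}\ge\varepsilon^{-c\kappa^{3/2}}$.

For $\kappa<256^2$, take $S=0$, $\rho=0$, and $z_l=p_2-\delta lp_1$ for $1\le l\le k=\lfloor1/\varepsilon\rfloor$. There are $k+1$ Jacobians at mutual distances at least $2$, and the total diameter is at most $3\sqrt k$ for small $\delta>0$. Since $3\varepsilon\sqrt k<2$, the covering number is at least $1/\varepsilon$. This suffices after decreasing $c$.

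(iii) Put $n=q/4$, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $s=\rho/\sqrt2$. Use the familiar folding construction (see, for example, [16]),
$$z_1=\delta p_2,\qquad z_{k+1}=s|z_k|-\delta s^k2^{-k}p_1\quad(1\le k<n).$$
Append $z_{n+k}=z_k+p_3/\sqrt n$ for $1\le k\le n$, replacing $z_k$ by its defining expression. This system has the form (11) with $\|S\|\le\rho$.

For $p_1=1$, the variables $\xi_k=z_k/(\delta s^{k-1})$ satisfy $\xi_1=p_2$ and $\xi_{k+1}=|\xi_k|-2^{-k}$. Every sign vector $\sigma\in\{-1,1\}^n$ occurs: take $\xi_n=\sigma_n2^{-n}$ and $\xi_k=\sigma_k(\xi_{k+1}+2^{-k})$. At the corresponding point with $p_3=0$, the third column of the Jacobian of $|z|$ is $(0,\sigma/\sqrt n)$.

The third column of the Jacobian of $z$ is constant, and all first and second columns tend to zero with $\delta$. Thus $\operatorname{diam}\mathcal J(S,B)\le3$ for small $\delta$. Within a set of diameter at most one, any two of the sign vectors differ in at most $n/4$ places. By Hoeffding's inequality, such a set accounts for at most $2^ne^{-n/8}$ of them. Lemma 5.1 completes the proof. ∎

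*Remark 5.3.* By (2), the number of sets in (i) also suffices to cover the primal–dual L-subdifferential by sets of diameter at most $\varepsilon\|E_1\|\operatorname{diam}\partial^{\mathrm L}\tilde u(p^0)$. Theorem 3.6 also applies directly, on every compact interval, to the primal–dual path of $\min_{x\ge0}\frac12x^{\mathrm T}Hx+(a+tb)^{\mathrm T}x$ when $H$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

For piecewise affine solution maps, the L- and B-subdifferentials coincide. For nonlinear data, (i) does not extend to the B-subdifferential.

*Example 5.4.* Consider $\min_{x\ge0}\frac12\|x-z(p)\|^2$, where
$$z_k(p)=p_2+e^{-1/p_1^2}\sin(2^k/p_1),\qquad1\le k\le q,$$
extended smoothly to $p_1=0$. Here $\kappa=1$, and $\partial^{\mathrm L}\tilde u(0)$ has two elements. All $2^q$ strict sign patterns of $z$ occur arbitrarily near zero. So $\partial^{\mathrm B}\tilde u(0)$ is the vertex set of a $q$-dimensional cube, and the count used in (iii) gives $\operatorname{cov}(\partial^{\mathrm B}\tilde u(0),1/3)\ge e^{q/8}$.

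An approximation of the whole L-subdifferential can also be computed, because the endpoints of an interval control every slope between them.

**Lemma 5.5.** *Let $u$ be a $\gamma$-path and $s<t$. Put $v=u[s,t]$ and*
$$\beta(s,t)=\max\big(\|v-u'(s+)\|,\|v-u'(t-)\|\big).$$
*Then $\operatorname{osc}([s,t])\le8\beta(s,t)/\gamma^2$.*

*Proof.* Write $\beta=\beta(s,t)$ and fix a regular $r\in(s,t)$. Put $\ell=u(s)+(r-s)v\ge0$ and $e=\ell-u(r)=(r-s)(v-u[s,r])$. Complementarity gives
$$e_ie_{i^*}=\ell_ie_{i^*}-u_i(r)\ell_{i^*}\le\ell_ie_{i^*}.$$
Sum over the index set $N$ of the piece to the right of $s$. Since $\|\ell_N\|\le(r-s)\beta$, (3) gives $\|e\|\le2(r-s)\beta/\gamma$. By symmetry, $\|e\|\le2(t-r)\beta/\gamma$.

The chord is nonnegative on $[s,t]$, so $e_i=\ell_i\ge|v_i|\min(r-s,t-r)$ for $i\in N(r)$. Thus $\|v_{N(r)}\|\le2\beta/\gamma$, and (4) gives $\|v-u'(r)\|\le4\beta/\gamma^2$. ∎

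In the setting of Theorem 5.2(i), let $\gamma$ be given by (15). Let $\Delta\in(0,1]$ be a lower bound on the spacing of breakpoints along each side of the square. On the side $d=(1,t)$, the L-derivatives with directions matrices $\left[\begin{smallmatrix}1&0\\t&\pm1\end{smallmatrix}\right]$ are the Jacobians of the pieces adjacent to $t$. They determine $u(t)$ and $u'(t\pm)$, and they can be evaluated by the methods of [13, 14].

**Algorithm 1.** Given a tolerance $\xi>0$, start with $[-1,1]$ on each side of the square, and process each interval $[s,t]$ as follows.

1. Evaluate and record the L-derivatives immediately to the right of $s$ and to the left of $t$.
2. If $\beta(s,t)\le\gamma^2\xi/32$ or $t-s<\Delta$, accept the interval.
3. Otherwise, bisect it and process both halves.

**Corollary 5.6.** *In the setting of Theorem 5.2(i), every element of $\partial^{\mathrm L}\tilde u(p^0)$ lies within $\xi$ of a recorded L-derivative. If $\xi=\varepsilon\operatorname{diam}\partial^{\mathrm L}\tilde u(p^0)$ with $\varepsilon\le1/2$, Algorithm 1 uses at most $(\kappa/\varepsilon)^{C\kappa^{3/2}}\log(2/\Delta)$ evaluations.*

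*Proof.* If an interval passes the first test, Lemma 5.5 and the proof of Theorem 5.2(i) show that its L-derivatives have diameter at most $\xi$. If it passes the second, it contains at most one breakpoint, and the Jacobians of its pieces have been recorded.

Theorem 3.6 cuts each side into at most $(\kappa/\varepsilon)^{C\kappa^{3/2}}$ intervals of oscillation at most $\gamma^2\xi/32$. Since $\beta(s,t)\le\operatorname{osc}([s,t])$, every bisected interval has a cut point in its interior. This bounds the number of bisections at each depth, and bisections occur at no more than $1+\log_2(2/\Delta)$ depths. ∎

Each breakpoint is a zero of a nonconstant component of a complementary basic solution of (1). For rational $M$ and $Q$, Cramer's rule therefore supplies a valid $\Delta$ with $\log(1/\Delta)$ polynomial in the input length.

## 6. Conclusions.

For two parameters and bounded conditioning, the computation of one L-derivative in [14] extends to an approximation of all of them, with a list whose length is polynomial in $1/\varepsilon$. The smallest possible size-independent degree has order $\kappa^{3/2}$. In the extremal construction, this exponent arises from $2^{\Theta(\sqrt\kappa)}$ branches per level and $\Theta(\kappa)$ levels for each halving of the separation. No size-independent bound holds for three parameters with $\kappa>1$, or for the B-subdifferential of a two-parameter program with nonlinear data.

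The constants have not been optimized, and the examples of section 4 use very many constraints. The leading constant in the exponent, and the least number of constraints needed to attain its order, remain open.
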